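# Smooth UCT Need Not Converge to Equilibrium in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search is widely used in games with hidden information, although its standard form, UCT, can settle on exploitable strategies. Smooth UCT (Heinrich and Silver, 2015) addresses this by mixing each player's average strategy into the search, in imitation of fictitious play. It approaches equilibrium in poker experiments, but whether it does so in general has remained open. We show that it does not. We construct a zero-sum game with perfect recall, four binary decisions and payoffs in $[0,1]$ on which, with probability at least $0.99$, the Nash gap of the average strategy returns to at least $0.18$ infinitely often. One game works for every limiting mixing probability in $(0,0.1]$, so the error cannot be tuned away. The construction also defeats, with positive probability, every other limiting mixing probability in $(0,1)$ and schedules that decrease slowly to zero. In matrix games, by contrast, the error does vanish with the mixing probability.

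## 1 Introduction

Monte Carlo tree search (MCTS) builds a strategy by simulating a game repeatedly while a bandit algorithm learns at each decision point. Its best-known version is UCT (Kocsis and Szepesvári, 2006), which extends to hidden information by keeping one learner per information set (Cowling et al., 2012). The extension is cheap and often strong, but it need not approach a Nash equilibrium, even in a matrix game (Shafiei et al., 2009; Ponsen et al., 2011).

Heinrich and Silver (2015) proposed a simple remedy called *Smooth UCT*. At each information set it takes the UCT action only with some mixing probability, and otherwise samples from the frequencies of its own past actions. Each player therefore responds to something close to the opponent's average strategy, as in fictitious play. Smooth UCT approached equilibrium in Kuhn and Leduc poker, where UCT diverged, and won three silver medals in the 2014 Annual Computer Poker Competition. To our knowledge, its convergence has been neither proved nor refuted. This leaves a basic question:

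*Does Smooth UCT approach a Nash equilibrium in every two-player zero-sum game with perfect recall?*

A fixed mixing probability might be expected to leave a small bias. The more plausible version of the question is therefore whether the error vanishes when the mixing probability is made small, or is slowly decreased to zero.

We answer both versions in the negative. Our results are the following. (i) We first show that the analogy with fictitious play is sound in matrix games, where the limiting error tends to zero with the mixing probability. (ii) We then give a game with eight outcomes in which, with probability as close to one as desired, the Nash gap reaches $18\%$ of the payoff range infinitely often. The same game works for all limiting mixing probabilities up to $0.1$. The gap also stays above a positive constant that is independent of the mixing probability. (iii) We extend the failure, with positive probability, to every limiting mixing probability in $(0,1)$ and to slowly vanishing schedules. The proofs treat the actual stochastic algorithm, with any exploration constant and any tie-breaking rule.

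## 2 Related Work

**Tree search in games with hidden information.** Shafiei et al. (2009) showed that UCT can fail in a one-shot simultaneous game. Proposition 1 below shows that smoothing removes this kind of failure, so a different mechanism is needed here. For games with simultaneous moves and otherwise perfect information, Lisý et al. (2013) and Kovařík and Lisý (2020) prove convergence for no-regret selection rules that are updated with averaged returns. The latter paper also constructs a no-regret rule that fails without averaging. These results do not cover Smooth UCT. Methods based on counterfactual regret converge in all two-player zero-sum games with perfect recall (Lanctot et al., 2009; Lisý et al., 2015), but they use importance weights, which Smooth UCT avoids. In the single-agent setting, Oliviers and Vinnicombe (2026) give counterexamples for Monte Carlo Exploring Starts, another method that acts greedily on sampled returns.

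**Fictitious play in extensive-form games.** Fictitious play converges in zero-sum matrix games (Robinson, 1951; Harris, 1998), and it tolerates vanishing errors and noise (Benaïm et al., 2005; Leslie and Collins, 2006). Our warm-up result applies that theory. Hendon et al. (1996) study fictitious play that averages separately at each information set and characterize its limits when it converges. Heinrich et al. (2015) obtain convergence in zero-sum games by using full best responses and averaging with realization weights. Smooth UCT is closer to the first approach, because it evaluates an action using the player's own current continuation. Our example exploits this feature.

## 3 Preliminary

### 3.1 Zero-sum games with imperfect information

We consider finite extensive-form games with perfect recall between two players, Max and Min. The payoff $u$ is paid by Min to Max. A profile $\pi=(\pi_1,\pi_2)$ assigns a distribution over actions to each information set. Its *Nash gap* is
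$$\operatorname{gap}(\pi)=\max_{\pi_1'}u(\pi_1',\pi_2)-\min_{\pi_2'}u(\pi_1,\pi_2').$$
The gap is continuous and nonnegative, and it vanishes exactly at Nash equilibria.

### 3.2 Smooth UCT

For each information set $I$ and action $a$, the algorithm stores a count $N(I,a)$ and the mean $Q(I,a)$ of the payoffs that followed. Write $N(I)=\sum_aN(I,a)$. The output is the *average strategy* $x(I,a)=N(I,a)/N(I)$.

The *bonus* of an action is $c\sqrt{\log N(I)/N(I,a)}$, where $c\ge0$. The *greedy* action maximizes $Q$ plus the bonus at Max's information sets, and minimizes $Q$ minus the bonus at Min's. Ties are broken by any rule at the start of the iteration.

**Algorithm 1: one iteration of Smooth UCT**

1. Play the game from the root. At each information set $I$ that is reached, with $n=N(I)$:
   - if some action is untried, play one such action;
   - otherwise, with probability $\eta_n$ play the greedy action, and with probability $1-\eta_n$ sample from $x(I,\cdot)$.
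2. For each pair $(I,a)$ that was played, increase $N(I,a)$ by one and include the final payoff in $Q(I,a)$.

As is usual in asymptotic analyses, the whole tree is stored from the start. A subscript $t$ denotes the state after $\lfloor t\rfloor$ iterations.

**Assumption 1.** The schedule $(\eta_n)$ takes values in $[0,1]$ and is of one of two types.

- It has *floor* $\eta\in(0,1)$ if $|\eta_n-\eta|\le L/\sqrt n$ for a fixed constant $L$. We then set $\varphi(t)=\eta\log t$.
- It is *annealed* if it is positive and nonincreasing, tends to zero, and $\eta_n\log n$ is eventually nondecreasing. We then set $\eta=0$ and $\varphi(t)=\int_1^t\eta_{\lfloor s\rfloor}\,ds/s$.

We call $\varphi$ the *clock*. It tends to infinity in both cases, and it is the time scale on which the average strategy moves.

**Remark.** Heinrich and Silver (2015) use $\eta_n=\max\{\eta,\ \eta_0/(1+d\sqrt n)\}$, which has floor $\eta$ with $L=\eta_0/d$. Their experiments use the floor $0.1$. Annealed schedules include those eventually equal to $(\log n)^{-s}$ for $0<s\le1$. Schedules with $\sum_n\eta_n/n<\infty$ fail for a trivial reason: the calculation in Lemma 1 shows that even dominated actions keep a positive frequency.

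## 4 Warm-up: matrix games

When each player has a single information set, Smooth UCT behaves as its designers intended.

**Proposition 1.** For every matrix game and every $\delta>0$ there is $\eta_*>0$ such that, for every schedule with floor at most $\eta_*$, almost surely $\limsup_t\operatorname{gap}(x_t)\le\delta$. For every annealed schedule, $\operatorname{gap}(x_t)\to0$ almost surely.

The reason is that the means $Q$ forget their past much faster than the average strategies move. Greedy actions are then approximate best responses to the opponent's average strategy. The proof is in Appendix B.

## 5 Games with consecutive decisions

### 5.1 The stop–go game

Min secretly chooses $j\in\{0,1\}$ at an information set denoted by $\circ$. Max does not see $j$ and faces up to three information sets, numbered $1,2,3$. At each she either stops ($S$) or goes ($G$). Going at 1 leads to 2, and going at 2 leads to 3. Her payoffs are:

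| Max's play | $j=0$ | $j=1$ |
|---|---|---|
| stop at 1 | $0$ | $-\varepsilon$ |
| stop at 2 | $-\alpha$ | $\alpha^2$ |
| stop at 3 | $-2\alpha+\beta$ | $-M$ |
| go at 3 | $-2\alpha$ | $1$ |

Here $M\ge1$ and $1\gg\alpha\gg\beta\gg\varepsilon>0$. Write $y$ for the frequency of $j=1$, and $x_k$ for the frequency of $G$ at information set $k$.

Max can earn at least $y-2\alpha$ by always going, and Min can hold her to at most $0$ by choosing $j=0$. Hence
$$\operatorname{gap}\ge y-2\alpha.\tag{1}$$
By Proposition 1, annealed Smooth UCT solves this game when it is presented as a $4\times2$ matrix. We show that it can fail when the same game is presented as a tree.

### 5.2 Non-convergence results

**Theorem 1.** Fix $\bar\eta\in[0.1,1)$, $\delta>0$, and the constants $c$ and $L$. There are a stop–go game, rescaled to have payoffs in $[0,1]$, and a number $\gamma>0$ such that the event
$$\limsup_{t\to\infty}\operatorname{gap}(x_t)\ge\frac{1-\bar\eta}{5}\qquad\text{and}\qquad\liminf_{t\to\infty}\operatorname{gap}(x_t)\ge\gamma$$
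has

(a) probability at least $1-\delta$ for every schedule with floor $\eta\le0.1$;

(b) positive probability for every schedule with floor $\eta\le\bar\eta$, and for every annealed schedule.

*Proof sketch.* The full proof is in Appendices C–E. We first show that, with high probability, a non-greedy action loses frequency exponentially in clock time, and that every mean $Q$ forgets its past at an exponential rate. The rest of the argument is deterministic. Starting from a time at which $y$ is not small, the run passes through three stages.

**(I)** Max learns to go at 3, then at 2, then at 1. This makes $j=1$ costly, so Min turns to $j=0$ and $y$ decays.

**(II)** When $y$ is well below $\alpha$, Max prefers to stop at 1 and 2. Much later, when $y$ is well below $\beta$, she also learns to stop at 3. This change would cost her heavily against $j=1$. Min does not react to it, because almost all of Max's remaining entries now stop at 2, where $j=0$ is his better action.

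**(III)** Eventually Max enters so rarely that the gain $\varepsilon$ makes $j=1$ greedy. She could punish this by going three times. However, she evaluates going at 1 and 2 using her current behavior at 3, which is mostly to stop. She must first unlearn that behavior, and this takes at least $0.65$ units of clock time. Meanwhile $y$ rises above $0.41$, and the cycle begins again.

We take $M+1=2/(1-\bar\eta)$, so (1) gives a gap of at least $(1-\bar\eta)/5$ after rescaling. The whole cycle lies in a closed set that contains no equilibrium, which gives $\gamma$. ∎

Choosing $\bar\eta$ appropriately answers both questions from the introduction.

**Corollary 1.** For every exploration constant and every schedule satisfying Assumption 1, there is a two-player zero-sum game with perfect recall on which Smooth UCT fails, with positive probability, to approach the set of equilibria. Moreover, for given $c$ and $L$, there is one game with payoffs in $[0,1]$ on which $\limsup_t\operatorname{gap}(x_t)\ge0.18$ with probability at least $0.99$ for every floor in $(0,0.1]$.

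## 6 Conclusion

Smoothing repairs UCT in matrix games, but three consecutive decisions by one player are enough to defeat it. The counterexample uses widely separated payoff scales and its cycles are very long, so it is consistent with the good performance observed in poker. For floors above $0.1$ and for annealed schedules, we prove only that failure has positive probability. Several questions remain: 1) Does failure occur when each player acts at most twice along any play? 2) Is there a game in which failure is almost sure? 3) What structure in poker explains the observed behavior?

## Societal impact

This work is theoretical. It suggests that strategies produced by self-play search should be checked for exploitability before use against real adversaries, since a longer search can produce a worse strategy.

## Appendix A. Frequencies and counts

The greedy actions and selection probabilities "at time $t$" are those for iteration $\lfloor t\rfloor+1$. All quantities in the state are thus right-continuous step functions of $t$. Once every action at $I$ has been tried, the selection probability is
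$$p_t(I,a)=(1-\eta_n)\,x_t(I,a)+\eta_n\mathbf 1\{a\text{ is greedy}\},\qquad n=N_t(I).\tag{2}$$

**Lemma 1.** Given $L$ and $\ell,\delta>0$, there is $z_0$ with the following property in every game and for every schedule in Assumption 1. Suppose that at an integer time $T$ all actions at $I$ have been tried and $N_T(I,a)\ge z_0$. Then, with conditional probability at least $1-\delta$, for all $T\le s\le t$ the quantity
$$\log\frac{x_t(I,a)}{x_s(I,a)}+\varphi(N_t(I))-\varphi(N_s(I))$$
is at least $-\ell$, and it is at most $\ell$ if $a$ is non-greedy throughout $[s,t)$.

*Proof.* At each visit to $I$, let $Z$ be the current count of $a$, let $B$ indicate that $a$ is played, and let $p$ be given by (2). The sum of $(B-p)/Z$ over visits after $T$ is a martingale. Its second moment is at most
$$\mathbb E\sum B/Z^2\le\sum_{k\ge z_0}k^{-2}\le2/z_0.$$
By Doob's inequality it stays within $\sqrt{2/(\delta z_0)}$ of zero with probability at least $1-\delta$.

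Now sum over the visits between $s$ and $t$. We have $\sum B/Z=\log(N_t(I,a)/N_s(I,a))+O(1/z_0)$. By (2), $\sum p/Z$ is the sum of a nonnegative term, which vanishes if $a$ is never greedy, and
$$\sum_{N_s(I)\le n<N_t(I)}\frac{1-\eta_n}{n}=\log\frac{N_t(I)}{N_s(I)}-\varphi(N_t(I))+\varphi(N_s(I))+O\Big(\frac{1+L}{\sqrt{z_0}}\Big).$$
Take $z_0$ large. ∎

**Lemma 2.** In a matrix game or a stop–go game, all counts tend to infinity almost surely. In stop–go games, the convergence in probability is uniform over payoffs and over floors $\eta\le\bar\eta$, for fixed $L$ and $\bar\eta<1$.

*Proof.* For all large $n$, uniformly over these floors, (2) gives each action probability at least $(1-\bar\eta)/(2n)$ when $N(I)=n$. The same holds eventually for an annealed schedule. In the visit count of $I$, each action count therefore stochastically dominates a sum of independent Bernoulli variables whose means have a divergent sum. Apply this successively from the root downwards. ∎

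## Appendix B. Proof of Proposition 1

Let the payoff matrix $A$ have entries in $[0,1]$, and assume $\eta\le1/2$ and $\delta<1$. Write $x_t=(v_t,w_t)$, and let $g_t$ be the pair of greedy actions, viewed as unit vectors. After the initial trials,
$$x_{t+1}-x_t=\frac{\eta_t(g_t-x_t)+\xi_{t+1}}{t+1},\tag{3}$$
where the $\xi_t$ are bounded martingale differences. Hence $\sum_t\xi_{t+1}/(t+1)$ converges almost surely, and
$$\|w_t-w_s\|_1\le2(\eta+o(1))\log(t/s)+o(1)$$
as $s\to\infty$, uniformly in $t\ge s$.

By Lemmas 1 and 2, almost surely every action count satisfies $N_s/N_t\le2\sqrt{s/t}$ for all sufficiently large $s\le t$. In particular, the bonuses vanish. Apart from finitely many early plays, the average of $\log(t/s)$ over the times $s\le t$ at which an action was played is at most $\int_0^\infty2e^{-r/2}dr+o(1)=4+o(1)$.

The conditional mean return of row $i$ at time $s$ is within $2\eta_s$ of $(Aw_s)_i$. The martingale law of large numbers now gives $|Q_t(i)-(Aw_t)_i|\le10\eta+o(1)$. The same holds for columns. Thus the greedy actions are $(20\eta+o(1))$-best responses to $x_t$.

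Suppose either assertion fails. Then there are $\delta>0$ and a sequence of schedules with $\eta\to0$ (possibly with $\eta=0$ throughout), each having a run that satisfies the preceding estimates and has $\limsup\operatorname{gap}>\delta$. In the $k$-th run, choose a window of clock length $H=\log(2/\delta)$ that ends with gap above $\delta$. Choose it late enough that the greedy actions are $(20\eta+1/k)$-best responses and, by (3),
$$\Big\|x(\tau)-x(0)-\int_0^\tau(g-x)\Big\|\le1/k\qquad(0\le\tau\le H),$$
where $\tau$ is clock time within the window.

Along a subsequence, $x$ converges uniformly and $g$ converges weakly. The limit satisfies $\dot x=g-x$. The integrated best-response defect of $g$ is zero in the limit, so $g(\tau)$ is a best response to $x(\tau)$ for almost every $\tau$. Every such trajectory in a zero-sum matrix game satisfies $\operatorname{gap}(x(\tau))\le e^{-\tau}\operatorname{gap}(x(0))$ (Harris, 1998; Hofbauer and Sorin, 2006). The final gap is therefore at most $\delta/2$, a contradiction. ∎

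## Appendix C. Regular runs of the stop–go game

From now on, fix $\bar\eta\in[0.1,1)$ and set
$$M=\frac{1+\bar\eta}{1-\bar\eta},\qquad\kappa=(1-\bar\eta)^3,\qquad\nu=\frac{1-\bar\eta}{2}.$$
We use the unscaled payoffs, which lie in $[-M,1]$. Undoing the rescaling only multiplies $c$ by $M+1$.

### C.1 Conditional means

Let $q$ be the selection probability of $j=1$, and let $p_k$ be that of $G$ at $k$. Put
$$h=1-(M+1)(1-p_3),$$
which is Max's expected payoff against $j=1$ once information set 3 is reached.

Let $m(I,a)$ be the expected payoff of the next iteration, given the current state and given that $(I,a)$ is played. The two players randomize independently, so
$$\begin{aligned}
m(3,G)&=q-2\alpha(1-q),\\
m(2,G)&=qh-(1-q)\big(2\alpha-\beta(1-p_3)\big),\\
m(2,S)&=\alpha^2q-\alpha(1-q),\\
m(1,G)&=p_2\,m(2,G)+(1-p_2)\,m(2,S),\\
m(\circ,1)&=-\varepsilon(1-p_1)+p_1\big((1-p_2)\alpha^2+p_2h\big).
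\end{aligned}\tag{4}$$
For $\beta\le\alpha$ we also have
$$\alpha p_1\le-m(\circ,0)\le\alpha p_1(1+p_2).\tag{5}$$

Given an integer time $T$, define $\bar m_t(I,a)$ in the same way as $Q_t(I,a)$, but with each return after $T$ replaced by its conditional mean $m(I,a)$. Thus $\bar m_T=Q_T$. Each $\bar m(I,a)$ lies between the smallest and largest payoffs that can follow $(I,a)$.

Let $\operatorname{err}(t)$ be the maximum, over all actions, of $|Q_t-\bar m_t|$ plus the bonus. An action whose $\bar m$ is better than that of its alternative by more than $2\operatorname{err}$ is greedy.

### C.2 Regularity

Let $\theta=7$ if $\eta\le0.1$, and let $\theta=\kappa$ otherwise. For $\lambda>1$, call a run *$\lambda$-regular from $T$* if all actions have been tried by $T$ and the following hold for every $(I,a)$ and all $T\le s\le t$, with $\Delta=\varphi(t)-\varphi(s)$.

- **(R1)** $p_t(I,a)\ge(1-\eta)x_t(I,a)/\lambda$. If $a$ is non-greedy, then $p_t(I,a)\le\min\{1,\lambda(1-\eta)\}\,x_t(I,a)$.
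- **(R2)** $x_t(I,a)\ge e^{-\Delta}x_s(I,a)/\lambda$ for $I\in\{\circ,1\}$. The same holds for $I=3$ if $\Delta\le1$ and $S$ is greedy at 1 and 2 throughout $[s,t)$.
- **(R3)** If $a$ is non-greedy throughout $[s,t)$, then $x_t(I,a)\le\lambda e^{-\kappa\Delta}x_s(I,a)$. For $I\in\{\circ,1\}$ this holds with $1$ in place of $\kappa$.
- **(R4)** $N_s(I,a)/N_t(I,a)\le\lambda e^{-\theta\Delta}$.

The ratio in (R4) is the total *weight* of the plays before $s$ in the average $\bar m_t(I,a)$.

**Lemma 3.** Fix $\bar\eta$, $c$, $L$ and $\lambda>1$.

(a) For every $\delta>0$ there are integers $T\le T_1$, independent of $\alpha,\beta,\varepsilon$ and of the floor $\eta\le0.1$, such that with probability at least $1-\delta$ the run is $\lambda$-regular from $T$ and $\operatorname{err}(t)\le t^{-0.3}$ for all $t\ge T_1$.

(b) Fix a schedule with $\eta\le\bar\eta$ and numbers $\vartheta,\varepsilon>0$. If $T$ is large enough and all counts at $T$ are at least $\vartheta T$, then with conditional probability at least $1/2$ the run is $\lambda$-regular from $T$ and $\operatorname{err}(t)\le\varepsilon^2$ for all $t\ge T$.

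*Proof.* Let $\ell$ be a sufficiently small absolute multiple of $\min\{1,\log\lambda\}$, and take $T\ge1/\ell$. The smallest count $z$ at time $T$ can be made as large as we wish. In (a) this holds with probability at least $1-\delta/3$ by Lemma 2, and in (b) it holds by hypothesis. Then (2) gives (R1). We work on the event that Lemma 1 holds for all eight actions, whose conditional probability can be made arbitrarily close to one.

*Growth of counts.* Put $\eta'=\eta$ for a schedule with a floor. For an annealed schedule put $\eta'=\eta_z$, which is at most $0.1$ when $T$ is large. Lemma 1 gives
$$\log\frac{N_t(I,a)}{N_s(I,a)}\ge(1-\eta')\log\frac{N_t(I)}{N_s(I)}-\ell.$$
We have $N(\circ)=N(1)=\lfloor t\rfloor$, $N(2)=N(1,G)$ and $N(3)=N(2,G)$. So every action count and every visit count satisfies
$$\log(N_t/N_s)\ge(1-\eta')^3\log(t/s)-O(\ell).\tag{6}$$
Since $\Delta\le\eta'\log(t/s)$ and $0.9^3/0.1>7$, this proves (R4).

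If $S$ is greedy at 1 and 2 throughout $[s,t)$, then $x_1$ and $x_2$ each grow by a factor of at most $e^\ell$. In that case
$$\log(N_t(3)/N_s(3))\le\log(t/s)+O(\ell).\tag{7}$$

*Frequencies.* At $\circ$ and 1, properties (R2) and (R3) follow directly from Lemma 1. At 2 and 3, we need $\varphi(N_t)-\varphi(N_s)\ge\kappa\Delta-O(\ell)$ for the visit counts. Under the conditions of (R2), we also need $\varphi(N_t(3))-\varphi(N_s(3))\le\Delta+O(\ell)$. For a schedule with a floor, these follow by multiplying (6) and (7) by $\eta$.

For an annealed schedule,
$$\varphi(N_t)-\varphi(N_s)=\sum_{\lfloor s\rfloor\le k<\lfloor t\rfloor}\eta_{N_k}\log\frac{N_{k+1}}{N_k},\qquad\eta_k\le\eta_{N_k}\le\eta_k\frac{\log k}{\log N_k}\le(1+\ell)\eta_k.$$
The last inequality holds for large $T$ by (6), because $N_T\ge\vartheta T$ and $\eta'\to0$. Since $\eta_k$ is nonincreasing, summation by parts turns (6) into the lower bound $\kappa\Delta-O(\ell)$. It turns (7) into the upper bound $(1+\ell)(\Delta+O(\ell))$, which is $\Delta+O(\ell)$ for $\Delta\le1$.

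*Errors.* By Azuma's inequality and a union bound, with probability as close to one as desired, the first $k$ differences between returns and conditional means after $T$ have sum at most $Ck^{0.55}$ in absolute value, for every $k$ and every action. Here $C$ depends only on $M$ and the chosen probability. Hence
$$\operatorname{err}(t)\le C'\sqrt{\log t}\,\big(\min_{I,a}N_t(I,a)\big)^{-0.45}.$$
In (a), (6) bounds all counts below by a constant multiple of $(t/T)^{0.729}$, and $0.45\cdot0.729>0.3$. In (b), it bounds them below by a constant multiple of $\vartheta T(t/T)^\kappa$. Both error bounds follow. ∎

## Appendix D. The cycle

### D.1 Constants and statement

Choose $\lambda\in(1,1.01]$, depending only on $\bar\eta$, such that
$$\mu:=\lambda^7\big(e^{-\kappa/20}+(1-e^{-\kappa/20})e^{-1/20}\big)<1.$$
Note that $\lambda e^{-\kappa/20}\le\mu$. Given $\omega\in(0,0.4]$, make the following choices in order. None depends on the schedule.

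1. Take $\sigma\ge1$ with $\rho:=\lambda e^{-\kappa\sigma}\le\min\{\frac1{40(M+1)},\,1-\frac1\lambda\}$ and $e^{-2\sigma}\le\frac{\nu\omega}{400M}$.
2. Set $f(\tau)=\frac{\nu\omega}2e^{-\tau}$, $\zeta=f(7\sigma)/300$ and $\lambda'=\min\{\lambda,(1+\zeta/4)^{1/3}\}$.
3. Set $\alpha=\min\{\zeta/4,\ (1-\mu)/20,\ (\lambda-1)/2\}$.
4. Take $\tau_1\ge8\sigma$ with $e^{-2\tau_1}\le\alpha\nu/8$, and set $r(\tau)=4(M+1)e^{-\kappa(\tau-\tau_1)/2}$.
5. Take $\tau_2$ with $r(\tau_2)\le\alpha/10$, and $\tau_3$ with $\lambda e^{-\kappa(\tau_3-\tau_2)}\le\alpha^2/(M+1)$.
6. Set $\beta=\min\{\alpha,f(\tau_3)\}/10$. Take $\tau_4\ge\tau_3$ with $\max\{r(\tau_4),e^{-3\tau_4}\}\le\beta/10$.
7. Take $0<\varepsilon\le\min\{\beta,\alpha^3\}/10$ with $8\varepsilon/(\alpha\nu)\le\min\{e^{-\tau_4-\sigma},\varepsilon^{2/3}\}$.

We consider two regimes, which correspond to the two parts of Lemma 3.

- **Regime (a).** The floor is at most $0.1$, the run is $\lambda$-regular, and $\operatorname{err}(t)\le t^{-0.3}$. A *start time* is a time at which $y\ge\omega$.
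- **Regime (b).** We have $\eta\le\bar\eta$, the run is $\lambda'$-regular, and $\operatorname{err}\le\varepsilon^2$. A *start time* is a time at which $y\ge\omega$, $\bar m(3,G)\ge0$, and each of $\bar m(1,G)$, $\bar m(2,G)$ and $h$ is at least $-\zeta$.

Define the closed set of profiles
$$\mathcal K=\{y\ge3\alpha\}\cup\{y\le\alpha/2\}\cup\{x_1\ge2\varepsilon\}\cup\{x_1x_2\le\varepsilon/2\}.$$

**Lemma 4.** Suppose that one of the regimes holds from a start time onward. Then there is another start time, at least $7\sigma$ later on the clock, at which $y\ge0.41$. Between the two, the average strategy lies in $\mathcal K$.

The rest of this appendix proves the lemma. We index time by the clock time $\tau$ elapsed since the start. In both regimes the run is $\lambda$-regular and
$$\operatorname{err}\le\max\{e^{-3\tau},\varepsilon^2\}.$$
We repeatedly use two consequences of regularity. First, plays that are at least $\sigma$ old have total weight at most $\rho$. Second, an action that is non-greedy, and has been so for time $\sigma$, has frequency and selection probability at most $\rho$.

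### D.2 Stage I: Max learns to go

By (R1) and (R2), $q\ge f(\tau)$ for all $\tau\ge0$. On $[\sigma,\tau_3]$ we have $\operatorname{err}\le f/100$.

*Information set 3.* Every term in the average $\bar m(3,G)$ is at least $-2\alpha$, and those from $[0,\tau)$ are at least $-2\alpha+f(\tau)$. Thus $\bar m(3,G)\ge-2\alpha+f/2$ for $\tau\ge\sigma$, whereas $\bar m(3,S)\le-2\alpha+\beta$. So $G$ is greedy at 3 on $[\sigma,\tau_3]$, and
$$h\ge1/2\quad\text{on }[2\sigma,\tau_3].\tag{8}$$

*Old returns.* Let $k\in\{2,4\}$ and $\tau\in[(k+1)\sigma,7\sigma]$. We claim that plays before $k\sigma$ contribute at least $-f(\tau)/100$ to each of $\bar m(1,G)$ and $\bar m(2,G)$.

In regime (a), (R4) bounds the contribution below by
$$-2Me^{-7(\tau-k\sigma)}\ge-2Me^{-2\sigma}e^{-\tau}\ge-f(\tau)/100.$$

In regime (b), $\bar m(3,G)$ stays nonnegative on $[0,\sigma]$, since $f(\sigma)\ge2\alpha$. So $G$ is greedy at 3 on all of $[0,2\sigma]$. By (R1) and (R3), $1-h\le\lambda'^3(1+\zeta)\le1+2\zeta$ there. Together with (8) and (4), this shows that $m(1,G)$ and $m(2,G)$ are at least $-3\zeta$ on $[0,7\sigma]$. The same then holds for their averages, and $3\zeta\le f(\tau)/100$. This proves the claim.

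*Information set 2.* On $[2\sigma,7\sigma]$ we have $m(2,G)\ge f/2-2\alpha\ge f/4$. Hence on $[3\sigma,7\sigma]$,
$$\bar m(2,G)\ge f/8-f/100,\qquad\bar m(2,S)\le\alpha^2\le f/100.$$
So $G$ is greedy at 2 there, and $p_2\ge1/2$ on $[4\sigma,7\sigma]$.

*Information set 1.* On $[4\sigma,7\sigma]$ we have $m(1,G)\ge f/8-\alpha\ge f/9$. On $[5\sigma,7\sigma]$ this gives $\bar m(1,G)\ge f/18-f/100$, whereas $\bar m(1,S)\le0$. So $G$ is greedy at 1 there, and $x_1,p_1\ge1/2$ on $[6\sigma,7\sigma]$.

*Min's averages.* On $[6\sigma,7\sigma]$, (4) gives $m(\circ,1)\ge1/8-\varepsilon\ge1/10$. Therefore
$$\bar m(\circ,1)\ge1/20-\rho M>0\quad\text{at time }7\sigma.\tag{9}$$
By (R2), $x_1\ge e^{-\tau}$ for all $\tau\ge7\sigma$. All payoffs against $j=0$ are nonpositive, so (5) and (R1) give
$$\bar m(\circ,0)\le-\tfrac12\alpha\nu e^{-\tau}\quad\text{for all }\tau\ge8\sigma.\tag{10}$$

### D.3 Stage II: Max learns to stop

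Let $\tau^*$ be the first time at or after $\tau_1$ at which $j=1$ is greedy. For now it may be infinite. On $[\tau_1,\tau^*)$ we have $q\le y\le\lambda e^{-(\tau-\tau_1)}$.

Fix $\tau\in[\tau_1,\tau^*]$, and split each of Max's averages at the midpoint of $[\tau_1,\tau]$. The earlier plays have weight at most $2e^{-\kappa(\tau-\tau_1)/2}$. For the later plays, $q$ is at most the same quantity. Consequently, each of Max's averages is within $r(\tau)$ of the interval spanned by the payoffs that can follow that action when $j=0$.

On $[\tau_2,\tau^*]$ we have $\operatorname{err}\le\alpha/10$, and the preceding observation gives
$$\bar m(2,G)\le-1.8\alpha,\qquad-\alpha\le\bar m(2,S)\le-0.9\alpha,\qquad\bar m(1,G)\le-0.9\alpha.\tag{11}$$
Also $\bar m(1,S)\ge-\varepsilon$. Thus $S$ is greedy at 1 and 2 on this interval, and
$$p_2\le x_2\le\alpha^2/(M+1)\quad\text{on }[\tau_3,\tau^*].\tag{12}$$

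By (4), $m(\circ,1)\ge-\varepsilon$ whenever $h\ge0$ or $p_2\le\alpha^2/(M+1)$. Statements (8) and (12) together cover $[7\sigma,\tau^*]$. With (9), we obtain
$$\bar m(\circ,1)\ge-\varepsilon\quad\text{on }[7\sigma,\tau^*].\tag{13}$$

The time $\tau^*$ is finite. Otherwise $p_1\to0$, so $\bar m(\circ,1)\to-\varepsilon$ and $\bar m(\circ,0)\to0$, and $j=1$ would become greedy.

At $\tau^*$ we have $\bar m(\circ,1)\le\bar m(\circ,0)+2\operatorname{err}$. By (10) and (13),
$$\tfrac12\alpha\nu e^{-\tau^*}\le\varepsilon+2\varepsilon^2+2e^{-3\tau^*}\le2\varepsilon+\tfrac14\alpha\nu e^{-\tau^*}.$$
Hence $e^{-\tau^*}\le8\varepsilon/(\alpha\nu)$. By the choice of $\varepsilon$, we have $\tau^*\ge\tau_4+\sigma$, and $\operatorname{err}\le\varepsilon^2$ from $\tau^*$ onward in both regimes.

On $[\tau_4,\tau^*]$ we have $\bar m(3,S)-\bar m(3,G)\ge\beta-2r\ge0.8\beta>2\operatorname{err}$. So $S$ is greedy at 3 there, and
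$$1-x_3(\tau^*)\ge1-\rho\ge1/\lambda.\tag{14}$$

### D.4 Stage III: Min's deviation goes unpunished

Let $\tau^\dagger$ be the first time after $\tau^*$ at which $\bar m(2,G)\ge-1.5\alpha$. Put
$$J=\big[\tau^*,\ \min\{\tau^\dagger,\tau^*+4\sigma\}\big),\qquad\Delta=\tau-\tau^*.$$

*Max keeps stopping at 1 and 2.* On $J$ we have $\bar m(2,G)<-1.5\alpha$ and $\bar m(2,S)\ge-\alpha$, so $S$ is greedy at 2.

Since $y(\tau^*)\le1/2$, properties (R1) and (R2) give $1-q\ge\nu e^{-4\sigma}/4\ge2\alpha$ on $J$. Hence $m(2,S)\le-\alpha^2$, and by (11) also $\bar m(2,S)\le-\alpha^2$.

Every play of $(1,G)$ is a play of $(2,S)$ or $(2,G)$ with the same return. So $Q(1,G)$ is a convex combination of $Q(2,S)$ and $Q(2,G)$. Including its bonus, it is at most $-\alpha^2+2\varepsilon^2<-\varepsilon\le Q(1,S)$. Thus $S$ is greedy at 1 as well. The bound in (12) extends to $J$.

*Min keeps choosing $j=1$.* Put $A=\bar m(\circ,1)+\varepsilon$ and $B=-\bar m(\circ,0)$, with values $A^*,B^*$ at $\tau^*$. By (10), (13) and the definition of $\tau^*$,
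$$A^*,B^*\ge0,\qquad A^*+B^*\le\varepsilon+2\varepsilon^2.$$
On $[\tau^*-\sigma,\tau^*)$, properties (R1) and (R3) give $p_1\ge(1-\eta)x_1(\tau^*)/\lambda^2$. These plays have weight at least $1/\lambda$. By (5),
$$\alpha(1-\eta)x_1(\tau^*)\le\lambda^3B^*.\tag{15}$$

It follows from (R1) and (R3) that $\alpha p_1\le\lambda^5e^{-\Delta}B^*$ on $J$. By (4), (5) and (12), the new terms entering $B$ and $A$ satisfy
$$-m(\circ,0)\le\lambda^6e^{-\Delta}B^*,\qquad m(\circ,1)+\varepsilon\le3\alpha^2p_1\le7\alpha\varepsilon.$$

Let $\Delta\ge0.1$. Splitting the average $B$ at $\tau^*+1/20$ and using (R4) gives $B\le\mu B^*$. Splitting $A$ at $\tau^*$ gives $A\le\mu A^*+7\alpha\varepsilon$. Therefore
$$\bar m(\circ,1)-\bar m(\circ,0)=A+B-\varepsilon\le-(1-\mu-7\alpha-2\varepsilon)\varepsilon<-2\varepsilon^2.$$
So $j=1$ is greedy on $J$ for $\Delta\ge0.1$, and there
$$q\ge y\ge1-\lambda e^{-(\Delta-0.1)}.\tag{16}$$
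The bound on $y$ also holds at the right endpoint of $J$.

*The stage ends.* For $\Delta\ge0.3$, (16) gives $q\ge0.17$. For $\Delta\ge0.6$, the plays since $\tau^*+0.3$ have weight at least $1-\mu$. Hence, on the closure of $J$,
$$\bar m(3,G)\ge-2\alpha+0.17(1-\mu)\ge0\quad\text{for }\Delta\ge0.6,\tag{17}$$
and $G$ is greedy at 3 at those times.

Suppose that $J$ contained $\tau^*+1+2\sigma$. For $\Delta\in[1+\sigma,1+2\sigma]$ we would have $h\ge1/2$ and $q\ge1/2$, so $m(2,G)\ge1/5$. At the end of this interval, $\bar m(2,G)\ge1/10-\rho M>0$, contrary to the definition of $J$. Thus $\tau^\dagger\le\tau^*+3\sigma$ and $J=[\tau^*,\tau^\dagger)$.

*The stage does not end early.* The iteration that raised $\bar m(2,G)$ to at least $-1.5\alpha$ had $m(2,G)\ge-1.5\alpha$. By (4), $m(2,G)\le qh-1.9\alpha(1-q)$. So, immediately before $\tau^\dagger$,
$$1-h\le1+1.5\alpha\le\lambda.\tag{18}$$
On the other hand, $(M+1)(1-\eta)\ge2$. By (14), (R1) and (R2), we have $1-h\ge2e^{-\Delta}/\lambda^3$ on $J$ for $\Delta\le1$. Therefore
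$$\tau^\dagger-\tau^*\ge\log(2/\lambda^4)>0.65.$$
Now (16) gives $y(\tau^\dagger)\ge1-1.01e^{-0.55}>0.41$.

### D.5 Completing the proof of Lemma 4

In regime (a), $\tau^\dagger$ is a start time because $0.41\ge\omega$. In regime (b), the remaining conditions hold at $\tau^\dagger$ for the following reasons.

- By (17), $\bar m(3,G)\ge0$.
- By definition, $\bar m(2,G)\ge-1.5\alpha\ge-\zeta$.
- Since $Q(1,G)$ is a convex combination of $Q(2,S)$ and $Q(2,G)$, we have $\bar m(1,G)\ge-1.5\alpha-2\varepsilon^2\ge-\zeta$.
- By (17), $G$ is greedy at 3 both immediately before and at $\tau^\dagger$. Then (18), (R1) and (R3) give $1-h\le\lambda'^3(1+1.5\alpha)\le1+\zeta$.

Finally, the average strategy lies in $\mathcal K$ throughout.

- On $[0,7\sigma]$, $y\ge f(7\sigma)\ge3\alpha$.
- On $[7\sigma,\tau_4]$, $x_1\ge e^{-\tau_4}\ge2\varepsilon$.
- On $[\tau_4,\tau^*]$, $y\le r(\tau_4)\le\alpha/2$.
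- On $[\tau^*,\tau^\dagger]$, (R3), (12) and (15) give $x_1x_2\le\lambda^4\alpha\varepsilon\le\varepsilon/2$. ∎

## Appendix E. Proof of Theorem 1

**The game.** Choose $\lambda$ as in Appendix D.1. Apply Lemma 3(a) to obtain $T_1$, which we may take to be at least 3. It does not depend on $\alpha,\beta,\varepsilon$. Set $\omega=1/T_1$, and then choose $\alpha,\beta,\varepsilon$ as in Appendix D.1.

**The set $\mathcal K$ contains no equilibrium.** As functions of $y$, the first row of the payoff table has negative slope and the last has positive slope. They meet at
$$y^{\mathrm{eq}}=\frac{2\alpha}{1+2\alpha+\varepsilon}\in(\alpha,2\alpha),$$
where the two middle rows are strictly lower. So $y^{\mathrm{eq}}$ is Min's unique optimal strategy. An optimal strategy of Max uses only the first and last rows and makes Min indifferent. This forces
$$x_1=x_1x_2=\frac{\varepsilon}{1+2\alpha+\varepsilon}\in(\varepsilon/2,\varepsilon).$$
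Hence the gap has a positive minimum on the compact set $\mathcal K$. Let $\gamma$ be this minimum after rescaling.

**One start time suffices.** Suppose that a regime holds from some start time onward. Iterating Lemma 4 gives start times that tend to infinity, with $y\ge0.41$ at each one after the first. The average strategy never leaves $\mathcal K$, so the lower limit of the rescaled gap is at least $\gamma$. Since $\alpha\le0.005$, (1) gives an unscaled gap of at least $0.4$ at those start times. Dividing by the payoff range $M+1=2/(1-\bar\eta)$ gives $(1-\bar\eta)/5$.

**Part (a).** By Lemma 3(a), regime (a) holds from $T_1$ with probability at least $1-\delta$. The action $j=1$ has been tried by then, so $y\ge1/T_1=\omega$. Thus $T_1$ is a start time.

**Part (b).** By Lemma 2, there is a finite history of positive probability after which all actions have been tried and all future mixing probabilities are below one. By (2), every finite sequence of outcomes then has positive probability.

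Extend this history by a long periodic sequence in which the outcome "go at 3, $j=1$" has share $1-14\vartheta$ and each of the other seven outcomes has share $2\vartheta$. Take a sufficiently small rational $\vartheta>0$, and then a sufficiently large total length $T$. At time $T$:

- all counts are at least $\vartheta T$, and $y\ge1/2$;
- $Q(k,G)\ge1/2$ for $k=1,2,3$;
- $G$ is greedy at 3, and $h\ge0$.

Since $\bar m_T=Q_T$, the time $T$ satisfies the start conditions of regime (b). By Lemma 3(b), applied with $\lambda'$, that regime holds from $T$ with conditional probability at least $1/2$. The event in the theorem therefore has positive probability. ∎
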